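# Minimax-Optimal Asynchronous Algorithms for Federated Linear Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated linear bandit of Li and Wang (2022), $N$ clients share a $d_g$-dimensional parameter. Client $i$, active in $T_i$ of the $T$ rounds, may also have a $d_i$-dimensional parameter of its own. Their guarantees need a context regularity assumption, which later work removed only for homogeneous clients. We give an asynchronous algorithm for both kinds of clients under adaptively chosen arrivals and contexts. Its expected regret is $O\big((d_g\sqrt T+\sum_i d_i\sqrt{T_i})\sqrt{\log T}\big)$, and it sends $\tilde O(d_gN)$ messages in place of $\tilde O(d_gN^2)$. For large arm sets and long enough local horizons, this regret is optimal up to a constant factor, even among centralized algorithms.

## 1 Introduction

Linear contextual bandits are often run on many devices that keep their own data. Li and Wang (2022) model this with $N$ clients that arrive in arbitrary order and talk only to a server. The goal is to keep both the regret $R_T$ and the number of messages $C_T$ small. When tuned for the best order of regret, their theorems give

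$$R_T=O\Big(d_g\sqrt T\log T+\sum_i d_i\sqrt{T_i}\log T_i\Big),\qquad C_T=O(d_gN^2\log T),$$

with all $d_i=0$ for homogeneous clients. Both theorems assume regular stochastic contexts.

Two challenges arise without that assumption. The first is *selection bias*. The environment can silence a client after seeing its rewards, so the data that reach the server are a biased sample. He et al. (2022) control this for homogeneous clients by keeping the unsent data very small, which again costs $\tilde O(d_gN^2)$ messages.

The second is *contamination by local errors*. To a learner of the global component, errors in the $N$ local estimates act as misspecification. Standard methods amplify misspecification by $\sqrt{d_g}$ (Lattimore et al., 2020). If all $d_i=d_l$, this adds a regret term $\sqrt{d_gd_lNT}$, even when communication is free.

For the first challenge, we let the server hold a nearly unbiased randomized sketch of each client's unsent gradient. For the second, we split the prediction error in each round into the part that local features can explain and the rest. Only the first part is contaminated, so we explore and learn the two parts at different rates. In expectation, the resulting algorithm has

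$$R_T=O\Big(\sqrt{\log T}\,\Big(d_g\sqrt T+\sum_i d_i\sqrt{T_i}\Big)\Big),\qquad C_T=O\big(d_gN\log T\cdot\log^2(Nd_g\log T)\big).$$

To our knowledge, this regret was not known for arbitrary contexts even in the centralized setting, and even up to logarithmic factors.

## 2 Related Works

For a single agent, LinUCB has regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011), and $\Omega(d\sqrt{T\log T})$ is necessary (Li et al., 2019). SquareCB.Lin (Foster et al., 2020, extending Foster and Rakhlin, 2020) attains the latter rate by combining online regression with a log-determinant barrier. Our arm selection modifies that barrier. Jin (2026) studies the single-agent minimax regret with adaptive arm sets in more detail.

For homogeneous clients, Wang et al. (2020) give a synchronous protocol. FedLinUCB (He et al., 2022) is asynchronous and needs no regularity. It also never writes to an inactive client, which both Li and Wang's protocol and ours do. Fan et al. (2023) obtain $\tilde O(\sqrt{dT})$ regret for finite oblivious arm sets with $\tilde O(dN^2)$ messages. Yang et al. (2026) reduce costs by matrix sketching. Min et al. (2023) prove an $\Omega(dN)$ communication lower bound for linear MDPs.

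Models with shared and individual parameters also appear in federated residual learning (Agarwal et al., 2020) and hierarchical Bayesian bandits (Hong et al., 2022). Das and Sinha (2024) treat arm-specific parameters under a diversity assumption. For arbitrary contexts, the best bound we know comes from running SquareCB.Lin on the stacked parameter. When $d_l=1$ and $N=d_g^2$, it gives $\tilde O(d_g^{3/2}\sqrt T)$, whereas we obtain $\tilde O(d_g\sqrt T)$.

**Table 1.** Orders of the bounds for $d_i=d_l$, $T_i=T/N$ and many arms. The last two rows hold in expectation, and $L=O(\log(Nd_g\log T))$.

| Algorithm | Clients | Needs regularity | $R_T$ | $C_T$ |
|---|---|---|---|---|
| Async-LinUCB | homogeneous | yes | $d_g\sqrt T\log T$ | $d_gN^2\log T$ |
| FedLinUCB | homogeneous | no | $d_g\sqrt T\log T$ | $d_gN^2\log T$ |
| Async-LinUCB-AM | heterogeneous | yes | $d_g\sqrt T\log T+d_l\sqrt{NT}\log\frac TN$ | $d_gN^2\log T$ |
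| SquareCB.Lin, centralized | heterogeneous | no | $\sqrt{(d_g+d_l)(d_g+Nd_l)T\log T}$ | $T$ |
| This paper | both | no | $(d_g\sqrt T+d_l\sqrt{NT})\sqrt{\log T}$ | $d_gNL^2\log T$ |

We borrow several tools. The server runs a batched online Newton step (Hazan et al., 2007). Projecting out local features is classical partialling out (Robinson, 1988), and it extends the action centering of Krishnamurthy et al. (2018). The sketch combines randomized tracking (Huang et al., 2012; Xiong et al., 2023) with multilevel debiasing (Rhee and Glynn, 2015). The analysis truncates gradients in the spirit of Gorbunov et al. (2020) and normalizes by a running maximum as in Ivgi et al. (2023).

## 3 Methodology

We first describe the communication framework. We then apply it to homogeneous and heterogeneous clients, and finish with lower bounds. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

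### 3.1 Problem Formulation

The numbers $N\le T$ are known. In round $t$, a client $i_t$ receives a set $\mathcal A_t$ of at most $K$ arms. It picks $x_t\in\mathcal A_t$ and observes $y_t=f_{i_t}(x_t)+\eta_t$, where $\eta_t$ is conditionally zero-mean and 1-sub-Gaussian. The regret is $R_T=\sum_t r_t$, with $r_t=\max_{x\in\mathcal A_t}f_{i_t}(x)-f_{i_t}(x_t)$. The count $T_i=|\{t:i_t=i\}|$ is not known in advance.

**Homogeneous clients.** Here $f_i(x)=x^\top\theta^{(g)}$, with $\theta^{(g)}\in\mathbb R^{d_g}$, $d_g\ge1$ and $\|x\|,\|\theta^{(g)}\|\le1$.

**Heterogeneous clients.** An arm $x=(u,v)$ has global features $u\in\mathbb R^{d_g}$ and local features $v\in\mathbb R^{d_i}$, and

$$f_i(x)=u^\top\theta^{(g)}+v^\top\theta^{(i)},\qquad \|u\|,\|v\|,\|\theta^{(g)}\|,\|\theta^{(i)}\|\le1.$$

Taking all $d_i=0$ recovers the homogeneous case.

We keep the communication model of Li and Wang. Only the active client writes to the server, the server may write to any client, and messages arrive before the next round. The cost $C_T$ counts messages, each holding $O(d_g^2)$ numbers.

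The environment may use the true parameters and all past arm sets, chosen arms, rewards and downloads. It does not see the protocol's private coins or the sketch messages introduced below. We assume nothing else about arrivals or contexts. Dropping regularity matters: Appendix G shows that Li and Wang's Assumption 1, as stated, cannot hold when $d_g\ge2$.

### 3.2 Asynchronous Communication Framework

Let $\Lambda=\log(eT)$ and fix a confidence parameter $\kappa\in[1,3\Lambda]$. For $1\le j\le L$, set

$$c=\tfrac1{20},\quad M=42d_g\Lambda,\quad \tau=\sqrt{M/\kappa},\quad L=\lceil\log_2(\tau\sqrt N)\rceil,\quad \rho_j=\frac{2^{-j}}{\sqrt{NL}},\quad q_j=4^{1-j}.$$

Time is divided into epochs. In epoch $k$, all parties hold an estimate $\hat\theta_k$ and a matrix $A_k$, starting from $\hat\theta_1=0$ and $A_1=I$. Write $\|g\|_k^2=g^\top A_k^{-1}g$. In each round the active client produces a matrix $H_t\succeq0$ and a gradient $g_t\in\mathbb R^{d_g}$.

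Client $i$ stores a buffer $(\Delta H_i,\Delta g_i)$, *anchors* $a_{i,1},\dots,a_{i,L}\in\mathbb R^{d_g}$ and *coins* $\chi_{i,1},\dots,\chi_{i,L}\in\{0,1\}$. To *reset* is to set all of these to zero, which is also their initial value. With $a_{i,0}=0$, the client's *sketch* is

$$s_i=\sum_{j=1}^L\frac{\chi_{i,j}}{q_j}(a_{i,j}-a_{i,j-1}).$$

The server stores sums $(H,G)$ and a copy of every sketch, all initially zero.

> **Algorithm 1: Event-triggered Communication Protocol**
>
> Client $i=i_t$ adds $(H_t,g_t)$ to its buffer. Then:
>
> 1. **'Upload' event.** If $\operatorname{tr}(A_k^{-1}\Delta H_i)\ge c/N$, the client sends its buffer and resets. The server adds the buffer to $(H,G)$ and zeroes its copy of $s_i$.
> 2. **'Sketch' event.** Otherwise, every anchor with $j\ge1$ and $\|\Delta g_i-a_{i,j}\|_k>\rho_j$ moves to $\Delta g_i$. For each $j$ such that $a_{i,j}$ or $a_{i,j-1}$ moved, the client draws a fresh $\chi_{i,j}\sim\mathrm{Bernoulli}(q_j)$. It sends $s_i$ if $s_i$ has changed.
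> 3. **'Download' event.** If $\operatorname{tr}(A_k^{-1}H)\ge c$, the server sends
> $$A_{k+1}=A_k+H,\qquad \hat\theta_{k+1}=\hat\theta_k-A_{k+1}^{-1}\Big(G+\sum_i s_i\Big)$$
> to all clients. The clients reset, the server zeroes its sums and sketches, and epoch $k+1$ begins.

Let $\mathbb E_t$ denote conditional expectation just before $x_t$ is drawn. For $t$ in epoch $k$, put $e_k=\hat\theta_k-\theta^{(g)}$, $h_t=\operatorname{tr}(A_k^{-1}H_t)$ and $\xi_t=g_t-\mathbb E_tg_t$.

**Lemma 1.** *Suppose the inputs of each epoch are generated without access to that epoch's coins. Suppose also that $H_t$, a vector $\bar g_t$ and numbers $\ell_t,m_t\ge0$ are determined before $x_t$ is drawn, and that*

- *(C1) $h_t\le c$ and $\operatorname{tr}H_t\le4T$;*
- *(C2) $2\bar g_t^\top e_k-e_k^\top H_te_k=\ell_t-m_t$ and $\|\bar g_t\|_k^2\le h_t\ell_t$;*
- *(C3) $\|\mathbb E_tg_t-\bar g_t\|_k\le5h_t/\tau$, $\ \|\xi_t\|_k\le2\tau$ and $\mathbb E_t\|\xi_t\|_k^2\le5h_t$.*

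*Then there are at most $M$ epochs. For every $z\ge1$, with probability at least $1-7e^{-z\kappa}$,*

$$\sum_t\ell_t\le4\sum_tm_t+O(z^2\kappa M),\qquad C_T=O\Big(L^2\Big(z^2\kappa NM+\sum_tm_t\Big)\Big).$$

The proof is in Appendix B. In our application, $\ell_t$ is a squared prediction error, and $m_t$ is the error that would remain if $\theta^{(g)}$ were known.

**Synchronous vs. asynchronous communication.** A synchronous server would collect every buffer at the end of an epoch. The sketches replace this step, so the server never polls or waits for a client. An inactive client needs only the latest download, and only by its next round.

### 3.3 Learning with Homogeneous Clients

For a distribution $p$ on $\mathcal A_t$, let $\langle f,f'\rangle_p=\mathbb E_p[ff']$. For a linear space $\mathcal S$ of functions on $\mathcal A_t$, let $\Phi_{\mathcal S}(p)$ be the log-determinant of the Gram matrix of a fixed basis of $\mathcal S$. Let $\mathcal W$ be the space of affine functions of $x$, restricted to $\mathcal A_t$.

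**Arm selection.** Put $\bar d_g=\min\{d_g,K\}$ and $\Gamma=\sqrt{\bar d_gT/(\kappa M)}$. The client draws $x_t$ from a maximizer $p$ of $\mathbb E_p[x^\top\hat\theta_k]+\Phi_{\mathcal W}(p)/\Gamma$. With $\psi(x)=\alpha_t(x-\mathbb E_px)$, it passes

$$H_t=\alpha_t\operatorname{Cov}_p(x),\qquad g_t=H_t\hat\theta_k-[\psi(x_t)y_t]_\tau$$

to Algorithm 1. Here $[g]_\tau=g\,\mathbf 1\{\|g\|_k\le\tau\}$, and $\alpha_t$ is the largest number in $(0,1]$ for which $h_t\le c$.

**Theorem 2 (Regret and Communication Cost).** *For homogeneous clients and $\kappa=1$,*

$$\mathbb ER_T=O\Big(\sqrt{\bar d_gd_gT\Lambda}\Big),\qquad \mathbb EC_T=O(d_gNL^2\Lambda).$$

This algorithm and theorem are the case $d_i=0$ of those in the next section.

### 3.4 Learning with Heterogeneous Clients

**Local estimation.** Let $\lambda_i=d_i\Lambda$. Summing over its own past rounds, client $i$ keeps

$$V_i=\lambda_iI+\sum v_sv_s^\top,\qquad U_i=\sum v_su_s^\top,\qquad b_i=\sum v_sy_s.$$

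These are never reset or sent. Given a global parameter $\theta$, the ridge estimate of $\theta^{(i)}$ is $V_i^{-1}(b_i-U_i\theta)$. The client therefore predicts

$$\hat f_t(x)=\tilde u^\top\hat\theta_k+v^\top V_i^{-1}b_i,\qquad\text{where }\ \tilde u=u-U_i^\top V_i^{-1}v. \tag{1}$$

Let $\epsilon_t=V_i^{-1}(b_i-U_i\theta^{(g)})-\theta^{(i)}$. The prediction error is

$$\varphi_t(x):=\hat f_t(x)-f_i(x)=\tilde u^\top e_k+v^\top\epsilon_t. \tag{2}$$

**Arm selection.** Let $\mathcal L\subseteq\mathcal W$ be the affine functions of $v$ alone, and let $\bar d_i=\min\{d_i,K\}$. In its $n$-th round, client $i$ uses the local rate $\gamma_t=\min\{\Gamma,\sqrt{\bar d_in/\lambda_i}\}$, or $\gamma_t=\Gamma$ if $d_i=0$. It draws $x_t$ from a maximizer $p=p_t$ of the concave function

$$\mathbb E_p\hat f_t+\frac1\Gamma\Phi_{\mathcal W}(p)+\Big(\frac1{\gamma_t}-\frac1\Gamma\Big)\Phi_{\mathcal L}(p). \tag{3}$$

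The last term is omitted when $\gamma_t=\Gamma$. The objective is upper semicontinuous and finite at the uniform distribution. So a maximizer exists, and for it $\langle\cdot,\cdot\rangle_p$ is an inner product on $\mathcal W$.

Let $P_1$ be the orthogonal projection onto the mean-zero functions in $\mathcal L$. Let $P_2$ be the projection onto the orthogonal complement of $\mathcal L$ in $\mathcal W$.

**Lemma 3 (Instantaneous regret).** *With $i=i_t$,*

$$\mathbb E_tr_t\le\frac{\bar d_g}\Gamma+\frac{\bar d_i}{\gamma_t}+\frac\Gamma4\|P_2\varphi_t\|_p^2+\frac{\gamma_t}4\|P_1\varphi_t\|_p^2.$$

The key fact is that $P_2(v^\top\epsilon_t)=0$. The local error is thus multiplied only by $\gamma_t$, and never by the larger rate $\Gamma$. The global update weights the two parts in the same proportion.

> **Algorithm 2: Async-LogDet** (round $t$, epoch $k$, client $i=i_t$)
>
> 1. Compute $\hat f_t$ by (1) and $p$ by (3). Draw $x_t\sim p$ and observe $y_t$.
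> 2. Set $Q_t=\alpha_t\big(P_2+\frac{\gamma_t}\Gamma P_1\big)$ and $\psi=Q_t\tilde u$, applied to each coordinate of $\tilde u$. Set
> $$H_t=\mathbb E_p[\psi\tilde u^\top],\qquad g_t=\mathbb E_p[\psi\hat f_t]-[\psi(x_t)y_t]_\tau,$$
> where $\alpha_t$ is the largest number in $(0,1]$ for which $h_t\le c$.
> 3. Update $V_i,U_i,b_i$ and run Algorithm 1.

A client with $d_i>d_g$ can afford to learn alone, and we call it *solo*. It treats $x/\sqrt2$ as its local feature and zero as its global feature. This at most doubles $d_i$, and its new local parameter has norm at most 2. Now $\mathcal W=\mathcal L$, so $\Gamma$ drops out of (3). A solo client uses $\gamma_t=\sqrt{\bar d_in/\lambda_i}$ without the cap and sets $Q_t=0$, so it never sends a message.

Each round requires one concave maximization over the simplex and linear algebra in dimension $O(d_g+d_i)$. No raw history is stored, and no initial estimate of $\theta^{(g)}$ is needed.

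**Lemma 4 (Local errors).** *With probability at least $1-1/T$, every client $i$ satisfies*

$$\sum_{t:i_t=i}\mathbb E_{p_t}(v^\top\epsilon_t)^2\le288\lambda_i.$$

Our main result follows from these lemmas (see Appendix E).

**Theorem 5 (Regret and Communication Cost).** *In every environment of Section 3.1, Algorithm 2 with $\kappa=1$ satisfies*

$$\mathbb ER_T=O\Big(\sqrt{\bar d_gd_gT\Lambda}+\sum_{i=1}^N\mathbb E\sqrt{\bar d_id_iT_i\Lambda}\Big),\qquad \mathbb EC_T=O(d_gNL^2\Lambda).$$

*For $\delta\in[2/T,1)$ and $\kappa=\log(16/\delta)$, with probability at least $1-\delta$,*

$$R_T=O\Big(\sqrt{\kappa\bar d_gd_gT\Lambda}+\sum_{i=1}^N\sqrt{\bar d_id_iT_i\Lambda}\Big),\qquad C_T=O(\kappa d_gNL^2\Lambda).$$

The bound in the introduction follows from $\bar d_g\le d_g$ and $\bar d_i\le d_i$. The global term improves on Li and Wang's by $\sqrt{\log T}$ in expectation or for fixed $\delta$, and is no worse at $\delta=2/T$. For constant $K$, each dimension in the regret bound is replaced by its square root.

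### 3.5 Lower Bounds

Let $\underline d_g=\min\{d_g,\lfloor\log_2K\rfloor\}$, and define $\underline d_i$ in the same way.

**Theorem 6 (Lower bounds).** *Let $K\ge2$ and let the noise be standard Gaussian.*

*(a) Let $d_g\ge2$ and $T\ge(13d_g)^4$. Fix an arrival sequence with $T_i\ge\max\{1,(13d_i)^4\}$ for all $i$. Every algorithm, even with free communication, has an environment in which*

$$\mathbb ER_T=\Omega\Big(\sqrt{\underline d_gd_gT\log T}+\sum_i\sqrt{\underline d_id_iT_i\log T_i}\Big).$$

*(b) Let $T=d_gNn$ for an integer $n\ge d_g$. An algorithm with $\mathbb EC_T\le d_gN/8$ in all two-armed environments has $\mathbb ER_T\ge\sqrt{d_gNT}/8$ in one of them.*

Suppose the conditions of (a) hold and $\log T_i=\Omega(\log T)$ for all $i$. Then the regret in Theorem 5 is optimal up to a constant factor, both when $K\ge2^{\max\{d_g,d_1,\dots,d_N\}}$ and when $K=O(1)$.

By (b), the communication is optimal up to the factor $L^2\Lambda$ among algorithms with this regret, provided $K=2$ and both $N$ and $d_g/\max_id_i$ exceed a large constant times $\Lambda$.

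The growing arm norms in (a) follow Li et al. (2019), and (b) is a bandit analogue of the bound of Min et al. (2023).

## 4 Conclusion

With arbitrary contexts and large arm sets, the minimax regret of heterogeneous federated linear bandits is the sum of the minimax regrets of the global and local problems. An asynchronous protocol attains it with $\tilde O(d_gN)$ messages.

The algorithm needs the horizon, and we have not evaluated it empirically. Our bounds do not determine the optimal regret for intermediate $K$, or the optimal communication outside the regime described after Theorem 6.

## A Notations and Technical Lemmas

We write $\|x\|_A^2=x^\top Ax$.

**Lemma 7 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** *Consider a martingale in a separable Hilbert space, started at zero. Suppose that almost surely its increments have norm at most $a$ and their conditional second moments sum to at most $W$. Then with probability at least $1-2e^{-\nu}$, its norm never exceeds $\sqrt{2W\nu}+2a\nu/3$.*

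**Lemma 8.** *Let $\eta_t$ be conditionally zero-mean and 1-sub-Gaussian. Let $a_t\in\mathbb R$ and $w_t\in[0,1]$ be predictable, and let $Y_t\in[0,1]$ be adapted with conditional mean $\bar Y_t$. Each of the following holds for all partial sums with probability at least $1-e^{-\nu}$:*

- *(a) $\sum a_t\eta_t\le\frac12\sum a_t^2+\nu$;*
- *(b) $\sum w_t\eta_t^2\le2\sum w_t+4\nu$;*
- *(c) $\sum\bar Y_t\le2\sum Y_t+2\nu$;*
- *(d) $\sum Y_t\le2\sum\bar Y_t+\nu$.*

*Proof.* Apply Ville's inequality with the respective conditional bounds $\mathbb Ee^{a\eta}\le e^{a^2/2}$, $\ \mathbb Ee^{w\eta^2/4}\le(1-w/2)^{-1/2}\le e^{w/2}$, $\ \mathbb Ee^{-Y}\le e^{-\bar Y/2}$ and $\mathbb Ee^Y\le e^{2\bar Y}$. ∎

## B Proof of Lemma 1

**Epochs.** A completed epoch has $\det A_{k+1}\ge(1+c)\det A_k$, and (C1) gives $A_k\preceq(1+4T^2)I$. So at most $2d_g\Lambda/\log1.05\le41d_g\Lambda$ epochs are completed, and there are at most $M$ in all. If the last epoch is unfinished, we apply the server's update to it for the analysis only.

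Write $t\in k$ when round $t$ lies in epoch $k$. Before the last round of an epoch, the server's matrix has $\operatorname{tr}(A_k^{-1}H)<c$, and the corresponding trace of each buffer is below $c/N$. The last round adds at most $c$. Hence

$$\sum_{t\in k}h_t\le3c. \tag{4}$$

**Filtration.** An epoch's rounds, buffers, anchors and end time do not depend on its coins. Neither does the list of coins that are drawn. We may therefore reveal the rounds of an epoch first, and then its coins one at a time. In this filtration each level-$j$ coin is conditionally $\mathrm{Bernoulli}(q_j)$.

**Error of the sketches.** A coin not drawn since the last reset multiplies a zero difference, and $q_1=1$. So at the end of epoch $k$,

$$s_i-\Delta g_i=(a_{i,L}-\Delta g_i)+\sum_{j=2}^L\zeta_{i,j},\qquad \zeta_{i,j}=\Big(\frac{\chi_{i,j}}{q_j}-1\Big)(a_{i,j}-a_{i,j-1}).$$

Each anchor $a_{i,j}$ with $j\ge1$ is within $\rho_j$ of $\Delta g_i$. Hence $\|a_{i,j}-a_{i,j-1}\|_k\le3\rho_j$ for $j\ge2$. The $\zeta_{i,j}$ are martingale differences with norm at most $3\rho_j/q_j\le2\tau$, because $2^L\le2\tau\sqrt N$. Their conditional second moments are at most $9\rho_j^2/q_j=9/(4NL)$. The remaining terms satisfy

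$$\sum_i\|a_{i,L}-\Delta g_i\|_k\le N\rho_L\le1/\tau.$$

Since $G+\sum_i\Delta g_i=\sum_{t\in k}g_t$, the vector $\hat G_k=G+\sum_is_i$ used by the server is

$$\hat G_k=\sum_{t\in k}\bar g_t+\beta_k+\Xi_k,\qquad \Xi_k=\sum_{t\in k}\xi_t+\sum_{i,j}\zeta_{i,j}.$$

By (C3) and (4), the bias satisfies $\|\beta_k\|_k\le15c/\tau+1/\tau\le2/\tau$. The increments of $\Xi_k$ have norm at most $2\tau$, and their conditional second moments sum to at most $15c+9/4=3$.

**Three martingales.** Put $E_k=\|e_k\|_{A_k}^2$ and $D_k=\max\{1,\sqrt{E_1},\dots,\sqrt{E_k}\}$. For each level $j$, cut each client's rounds into *$j$-blocks*. A new block starts after every reset and after every move of $a_{i,j}$. Label a block by its level and first round, so that the blocks containing $t$ are known before $x_t$ is drawn.

We form three martingales, the first and third in a direct sum of copies of $\mathbb R^{d_g}$:

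1. Multiply each increment of $\Xi_k$ by $A_k^{-1/2}$ and add it to copy $k$.
2. Take the inner product of each increment of $\Xi_k$ with $e_k/D_k$.
3. Add $A_k^{-1/2}\xi_t/\sqrt L$ to the copies labelled by the $L$ blocks containing $t$.

Lemma 7 applies to each with $a=2\tau$, $W=3M$ and $\nu=z\kappa$. Put $B=4z\sqrt{M\kappa}$. With probability at least $1-6e^{-z\kappa}$,

$$\sum_k\|\Xi_k\|_k^2\le B^2,\qquad \max_n\Big|\sum_{k\le n}\frac{\Xi_k^\top e_k}{D_k}\Big|\le B,\qquad \sum_j\sum_{j\text{-blocks }I}\Big\|\sum_{t\in I}\xi_t\Big\|_k^2\le LB^2. \tag{5}$$

In the last sum, $k$ is the epoch containing $I$. We work on this event.

**Prediction error.** The server's update gives

$$E_{k+1}=\|e_k\|_{A_{k+1}}^2-2\hat G_k^\top e_k+\|\hat G_k\|_{k+1}^2,\qquad A_k\preceq A_{k+1}\preceq A_k+\sum_{t\in k}H_t.$$

By (C2), (4) and Cauchy–Schwarz, $\|\sum_{t\in k}\bar g_t\|_k^2\le3c\sum_{t\in k}\ell_t$. Since $9c<1/2$ and $\tau^2\ge14$,

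$$\|\hat G_k\|_{k+1}^2\le\|\hat G_k\|_k^2\le\tfrac12\sum_{t\in k}\ell_t+1+3\|\Xi_k\|_k^2.$$

The identity in (C2) now yields

$$E_{k+1}+\tfrac12\sum_{t\in k}\ell_t\le E_k+\sum_{t\in k}m_t+\frac4\tau\sqrt{E_k}-2\Xi_k^\top e_k+1+3\|\Xi_k\|_k^2.$$

Let $D$ be the largest $D_k$, including the one after the final update. As $D_k$ is nondecreasing, summation by parts and (5) give $|\sum_{k\le n}\Xi_k^\top e_k|\le2DB$. We also have $E_1\le1$ and $4M/\tau\le B$. Summing over $k\le n$ gives, for every $n$,

$$E_{n+1}+\tfrac12\sum_{k\le n}\sum_{t\in k}\ell_t\le S+5BD,\qquad S:=1+M+3B^2+\sum_tm_t.$$

In particular $D^2\le S+5BD$, so $D^2\le2S+25B^2$ and $S+5BD\le2S+25B^2$. Therefore $\sum_t\ell_t\le4S+50B^2$, which is the first bound.

**Communication cost.** Each upload carries trace at least $c/N$. An epoch therefore has at most $N$ uploads and $N$ downloads.

A sketch event sends a message only if the old or new value of some redrawn coin is 1. So the number of sketch messages is at most twice the number of coins that come up 1.

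Let $n_j$ be the total number of moves of level-$j$ anchors, with $n_0=0$. A $j$-block $I$ that ends with a move has $\|\sum_Ig_t\|_k>\rho_j$ and $\sum_Ih_t<c/N$. By (C2) and (C3),

$$\rho_j^2<3\Big(\frac cN\sum_I\ell_t+25c\sum_Ih_t+\Big\|\sum_I\xi_t\Big\|_k^2\Big).$$

Summing over these blocks and over $j$, and using (4) and (5),

$$\sum_jn_j\rho_j^2\le3L\Big(\frac1N\sum_t\ell_t+M+B^2\Big).$$

At most $n_j+n_{j-1}$ coins are drawn at level $j$, and $q_j=4NL\rho_j^2$. So the success probabilities of all drawn coins sum to at most

$$2\sum_jq_jn_j\le24L^2\Big(\sum_t\ell_t+NM+NB^2\Big).$$

Lemma 8(d) with $\nu=z\kappa$, together with the first bound, gives the bound on $C_T$. ∎

## C Proof of Lemma 3

For $j=1,2$, let $\omega_j(x)$ be the sum of squares, at $x$, of an orthonormal basis of the range of $P_j$. The dimensions of these ranges satisfy $n_1\le\bar d_i$ and $n_2\le\bar d_g$.

Move $p$ toward the point mass at an arm $x$. The derivative of $\Phi_{\mathcal L}$ in this direction is $\omega_1(x)-n_1$. That of $\Phi_{\mathcal W}$ is $\omega_1(x)+\omega_2(x)-n_1-n_2$. Optimality in (3) therefore gives

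$$\hat f_t(x)-\mathbb E_p\hat f_t\le\frac{n_1-\omega_1(x)}{\gamma_t}+\frac{n_2-\omega_2(x)}\Gamma.$$

Since $\varphi_t\in\mathcal W$, we have $\varphi_t-\mathbb E_p\varphi_t=P_1\varphi_t+P_2\varphi_t$. By Cauchy–Schwarz and AM–GM,

$$|\varphi_t(x)-\mathbb E_p\varphi_t|\le\sum_{j=1}^2\sqrt{\omega_j(x)}\,\|P_j\varphi_t\|_p\le\frac{\omega_1(x)}{\gamma_t}+\frac{\omega_2(x)}\Gamma+\frac{\gamma_t}4\|P_1\varphi_t\|_p^2+\frac\Gamma4\|P_2\varphi_t\|_p^2.$$

Add the two inequalities at the best arm $x$, using $f_i=\hat f_t-\varphi_t$. ∎

For a solo client, $n_2=0$ and $\varphi_t=v^\top\epsilon_t$. The same proof gives

$$\mathbb E_tr_t\le\frac{\bar d_i}{\gamma_t}+\frac{\gamma_t}4\mathbb E_p(v^\top\epsilon_t)^2. \tag{6}$$

## D Proof of Lemma 4

Fix a client with $d_i\ge1$, and let all sums run over its rounds. Put $\lambda=\lambda_i\ge1$ and $\nu=2\Lambda\le2\lambda$. Just before round $t$,

$$\epsilon_t=V_i^{-1}\Big(\sum_{s<t}v_s\eta_s-\lambda\theta^{(i)}\Big).$$

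Consider the potential $Z=\|\sum_sv_s\eta_s-\lambda\theta^{(i)}\|_{V_i^{-1}}^2$. Its initial value is at most $4\lambda$, and just before round $t$ it equals $\|\epsilon_t\|_{V_i}^2$.

Let $\varepsilon_t=v_t^\top\epsilon_t$ and $w_t=v_t^\top V_i^{-1}v_t\le1$, with $V_i$ taken before the update. By the Sherman–Morrison formula, round $t$ changes $Z$ by

$$\frac{2\eta_t\varepsilon_t+w_t\eta_t^2-\varepsilon_t^2}{1+w_t}.$$

Also, $\sum w_t\le2\sum\log(1+w_t)\le2d_i\log(1+T)\le2\lambda$. Apply Lemma 8(a) with $a_t=\varepsilon_t/(2+2w_t)$, and Lemma 8(b). They give

$$\sum\frac{2\eta_t\varepsilon_t}{1+w_t}\le\frac12\sum\frac{\varepsilon_t^2}{1+w_t}+4\nu,\qquad \sum w_t\eta_t^2\le4\lambda+4\nu.$$

Thus $Z+\frac14\sum\varepsilon_t^2\le8\lambda+8\nu\le24\lambda$ at all times. In particular, $\|\epsilon_t\|^2\le24$ and $\sum\varepsilon_t^2\le96\lambda$.

Now apply Lemma 8(c) to $Y_t=\varepsilon_t^2\mathbf 1\{\|\epsilon_t\|^2\le24\}/24$. On the three events together,

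$$\sum\mathbb E_{p_t}(v^\top\epsilon_t)^2\le192\lambda+48\nu\le288\lambda.$$

The failure probability is at most $3e^{-2\Lambda}\le T^{-2}$. A union bound over the $N\le T$ clients finishes the proof. ∎

## E Proof of Theorems 2 and 5 (Regret and Communication Upper Bound)

**Conditions of Lemma 1.** Define

$$\ell_t=\langle\varphi_t,Q_t\varphi_t\rangle_p,\qquad m_t=\langle v^\top\epsilon_t,Q_t(v^\top\epsilon_t)\rangle_p,\qquad \bar g_t=\mathbb E_p[\psi\varphi_t].$$

Algorithm 2 never reads the current coins. The operator $Q_t$ is self-adjoint with $0\preceq Q_t^2\preceq Q_t\preceq I$. Hence $H_t$ is symmetric and

$$\mathbb E_p[\psi\psi^\top]\preceq H_t\preceq\mathbb E_p[\tilde u\tilde u^\top]. \tag{7}$$

*(C1).* The choice of $\alpha_t$ gives $h_t\le c$. By Cauchy–Schwarz,

$$\|U_i^\top V_i^{-1}v\|\le\sum_s|v_s^\top V_i^{-1}v|\le\sqrt{T\,v^\top V_i^{-1}v}\le\sqrt T.$$

So $\|\tilde u\|^2\le4T$, and (7) gives $\operatorname{tr}H_t\le4T$.

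*(C2).* By (2), $v^\top\epsilon_t=\varphi_t-\tilde u^\top e_k$. Expanding $m_t$ gives $m_t=\ell_t-2\bar g_t^\top e_k+e_k^\top H_te_k$. For any vector $a$, Cauchy–Schwarz gives

$$(a^\top\bar g_t)^2=\langle a^\top\tilde u,Q_t\varphi_t\rangle_p^2\le(a^\top H_ta)\,\ell_t.$$

Summing over the columns $a$ of $A_k^{-1/2}$ yields $\|\bar g_t\|_k^2\le h_t\ell_t$.

*(C3).* Let $X=\psi(x_t)y_t$, so that $\mathbb E_tX=\mathbb E_p[\psi f_i]$. Since $|f_i|\le2$ and the noise has variance at most 1, (7) gives $\mathbb E_t\|X\|_k^2\le5h_t$. The bias $\mathbb E_tg_t-\bar g_t=\mathbb E_t[X\mathbf 1\{\|X\|_k>\tau\}]$ thus has norm at most $5h_t/\tau$. The bounds on $\xi_t=\mathbb E_t[X]_\tau-[X]_\tau$ follow from $\|[X]_\tau\|_k\le\min\{\tau,\|X\|_k\}$.

We now work on the events of Lemmas 1 and 4. Because $P_2(v^\top\epsilon_t)=0$,

$$m_t\le\frac{\gamma_t}\Gamma\,\mathbb E_{p_t}(v^\top\epsilon_t)^2. \tag{8}$$

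**Regret.** Let $J=\sum_i\sqrt{\bar d_i\lambda_iT_i}$. The definition of $\gamma_t$ and Lemma 4 give

$$\sum_t\frac{\bar d_{i_t}}{\gamma_t}\le\frac{\bar d_gT}\Gamma+2J,\qquad \sum_t\gamma_t\,\mathbb E_{p_t}(v^\top\epsilon_t)^2\le288J. \tag{9}$$

The first inequality uses $\bar d_i\le\bar d_g$ for every client whose rate is capped by $\Gamma$.

There are three kinds of rounds:

- Rounds of solo clients are covered by (6).
- A round with $\alpha_t<1$ has $h_t=c$ and ends its epoch. Such rounds cost at most $4\min\{M,T\}\le4\sqrt{MT}$ in total.
- In every other round, Lemma 3 reads $\mathbb E_tr_t\le\bar d_g/\Gamma+\bar d_{i_t}/\gamma_t+\Gamma\ell_t/4$.

By Lemma 1, (8) and (9), $\frac\Gamma4\sum_t\ell_t\le288J+O(z^2\Gamma\kappa M)$. Since $\bar d_gT/\Gamma=\Gamma\kappa M=\sqrt{\kappa\bar d_gMT}$,

$$\sum_t\mathbb E_tr_t=O\Big(z^2\sqrt{\kappa\bar d_gMT}+J\Big).$$

As $r_t\in[0,4]$, the Azuma–Hoeffding inequality gives $R_T\le\sum_t\mathbb E_tr_t+\sqrt{8Tz\kappa}$ with probability at least $1-e^{-z\kappa}$. Returning to the original dimensions of the solo clients changes $J$ by a factor of at most 2.

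**Communication cost.** Solo clients have $m_t=0$. All others have $\gamma_t\le\Gamma$ and $d_i\le d_g$. By (8) and Lemma 4, $\sum_tm_t\le288Nd_g\Lambda\le7NM$. Lemma 1 then gives $C_T=O(z^2\kappa NML^2)$.

**Probabilities.** These bounds hold on the event of Lemma 4, except on a set of probability $8e^{-z\kappa}$. Taking $z=1$ and $\kappa=\log(16/\delta)$ proves the high-probability statement.

For the expectations, take $\kappa=1$ and integrate the tail over $z$. The event of Lemma 4 fails with probability at most $1/T$, and there we use the deterministic bounds $R_T\le4T$ and $C_T\le T+NM$. ∎

## F Proof of Theorem 6 (Lower Bounds)

**Regret.** Fix the first global coordinate of the parameter at $1/2$, and let $\mathbf e_0$ be its basis vector. We first build an instance on $D\ge1$ other coordinates and $n\ge(13D)^4$ rounds.

Draw $\vartheta\sim\mathcal N(0,I_D/(100D))$. The parameter on these coordinates is $\vartheta$ if $\|\vartheta\|\le1/2$, and zero otherwise. Let $m=\min\{D,\lfloor\log_2K\rfloor\}$, and form $G=\lfloor D/m\rfloor$ disjoint groups of $m$ coordinates. Give each group $n'=\lfloor n/G\rfloor$ rounds, and set

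$$\zeta=\frac{\log n}{4n'},\qquad \pi_s=100D(1+\zeta)^{s-1},\qquad a_s=\sqrt{\zeta\pi_s}.$$

Let $\mu$ be the current posterior mean of $\vartheta$, computed from the instance's own observations under the untruncated Gaussian prior. In the $s$-th round of group $I$, if $\|\mu\|\le1/2$, offer the arms

$$x_\sigma=a_s\Big(\sum_{j\in I}\sigma_j\mathbf e_j-2(\sigma^\top\mu_I)\,\mathbf e_0\Big),\qquad\sigma\in\{\pm1\}^I.$$

In all other rounds offer only the zero arm. These arms are admissible, because $\pi_s\le100Dn^{1/4}$ and $n'\ge nm/(2D)$ imply

$$\|x_\sigma\|^2\le2ma_s^2\le100D^2n^{-3/4}\log n\le150D^2/\sqrt n\le1.$$

Consider the auxiliary process in which this instance uses $\vartheta$ without truncation. It agrees with the real process on $\{\|\vartheta\|\le1/2\}$. In the auxiliary process the posterior is Gaussian with mean $\mu$. For $j\in I$, the diagonal entry of its precision matrix is at most $100D+\sum_{s'<s}a_{s'}^2=\pi_s$. So the posterior variance of $\vartheta_j$ is at least $1/\pi_s$.

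Arm $x_\sigma$ has mean reward $a_s\sigma^\top(\vartheta_I-\mu_I)$. Its regret is

$$2a_s\sum_{j\in I}\big(\sigma_j(\mu_j-\vartheta_j)\big)_+\ \ge\ 2\sqrt\zeta\sum_{j\in I}\mathbf 1\big\{\sigma_j(\mu_j-\vartheta_j)\ge\pi_s^{-1/2}\big\}.$$

Whatever arm is chosen, each event on the right has conditional probability at least $0.15$. By Markov's inequality, each of $\|\mu\|>1/2$ and $\|\vartheta\|>1/2$ has probability at most $0.04$. So each event occurs, with both norms at most $1/2$, with probability at least $0.15\cdot0.96-0.04>0.1$.

Regret is nonnegative, $Gn'\ge n/2$ and $Gm\ge D/2$. The expected regret of the real instance is therefore at least

$$0.2\,Gn'm\sqrt\zeta\ge0.05\sqrt{mDn\log n}.$$

For the global term, use one instance on the other $d_g-1$ global coordinates and all $T$ rounds. For the local terms, give each client with $d_i\ge1$ an independent instance on its local coordinates and its $T_i$ rounds. Unused coordinates are zero.

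In the second construction, other clients' observations do not change the posterior of a given client's $\vartheta$. The argument thus applies to each client, and the bounds add. The harder of the two constructions gives at least half the sum of both bounds, which proves (a).

**Communication cost.** Set all local parameters to zero, and draw the global coordinates independently and uniformly from $\{\pm1/(2\sqrt n)\}$. In phase $j=1,\dots,d_g$, each client plays $n$ rounds with arms $\pm\mathbf e_j$. A wrong choice costs $1/\sqrt n$.

Let $p_{ij}$ be the probability that client $i$ receives a message in phase $j$. Couple this client with a copy that receives no message during the phase. The copy's state at the start of the phase is independent of $\theta^{(g)}_j$. The KL divergence between its observations under the two signs is at most $1/2$. By Pinsker's inequality, it errs in each round with probability at least $1/4$.

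The real client therefore errs in each round with probability at least $1/4-p_{ij}$. Since $\sum_{i,j}p_{ij}\le\mathbb EC_T$,

$$\mathbb ER_T\ge\sqrt n\,\big(d_gN/4-\mathbb EC_T\big)\ge\sqrt{d_gNT}/8.\qquad∎$$

## G On the Context Regularity Assumption

Assumption 1 of Li and Wang (2022) requires $\mathbb E[uu^\top]\succeq\lambda_cI$ for some $\lambda_c>0$. It also requires $(z^\top u)^2$ to be sub-Gaussian with variance parameter at most $\lambda_c^2/(8\log4K)$, for every unit vector $z$. These conditions are incompatible when $d_g\ge2$.

Let $w$ consist of the first two coordinates of $u$, and let $\Sigma=\mathbb E[ww^\top]$. Averaging over $z$ on the unit circle gives

$$\mathbb E_z\operatorname{Var}\big((z^\top w)^2\big)=\frac38\mathbb E\|w\|^4-\frac{(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2}8\ge\frac{\det\Sigma}2\ge\frac{\lambda_c^2}2,$$

where we used $\mathbb E\|w\|^4\ge(\operatorname{tr}\Sigma)^2$. A sub-Gaussian variance parameter is at least the variance, so some $z$ violates the second condition.
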